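# The Price of Efficiency in Cluster-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a polynomial-time procedure can label a given pool of points with nearly as few queries as the best active learner for that pool. Labels are noise-free and satisfy Probabilistic Lipschitzness with a known function $\phi(\lambda)=\lambda^n$. All comparisons allow factors polylogarithmic in the pool size, in the number of labels, in the error and in $\phi$.

For $n\le 1$ the answer is yes, in every metric space. For every $n$, an efficient procedure matches the best semi-supervised learner on every pool. For $n>1$ and pools in $[0,1]^d$, error $\epsilon$ can be reached efficiently with $\epsilon^{-\min\{1,d/n\}}$ times the optimal number of queries. If $n>1$ and $d\ge3$, this exponent cannot be lowered unless 3-SAT with $t$ clauses can be solved in randomized time $2^{O(t^{4/5})}$.

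**Keywords:** learning theory, active learning, cluster assumption, computational complexity

## 1. Introduction

An active learner sees its unlabeled data before it pays for any label. If nearby points tend to share their label, the geometry of that data should tell it where to query. Urner, Wulff and Ben-David (2013) made this precise through Probabilistic Lipschitzness (PL), which bounds by $\phi(\lambda)$ the mass of points within distance $\lambda$ of the opposite class. Their procedure PLAL is efficient, and for polynomial $\phi$ it needs fewer labels than passive learning in several settings.

That comparison is between worst cases over all marginal distributions. A learner, however, holds one particular data set, and the appeal of the cluster assumption is that some data sets are far easier than others. We would like an efficient procedure that realizes whatever savings the data at hand permit. In this paper we study when such a procedure exists.

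Our benchmark is the best learner for the given pool. It knows the pool and $\phi$, queries adaptively and has unlimited computing power. Labels are noise-free, and our procedures, unlike PLAL, receive $\phi$ as input. We allow polylogarithmic slack in the number of labels, the error and $\phi$. For $\phi(\lambda)=\lambda^n$, the slack in $\phi$ changes the leading constant and leaves $n$ unchanged.

Our main result determines the factor in labels that efficiency costs, for every rational $n>0$ and every dimension $d\ge3$. Table 1 summarizes it. The lower bound assumes that 3-SAT has no randomized $2^{O(t^{4/5})}$-time algorithm.

**Table 1:** Labels needed in polynomial time for error $\epsilon$ in $[0,1]^d$, relative to the optimum for the pool

| Lipschitzness | Achievable factor | Exponent is optimal |
|---|---|---|
| $\lambda^n$, $n\le1$ | $1$ | always |
| $\lambda^n$, $1<n\le d$ | $1/\epsilon$ | for $d\ge3$, under the 3-SAT assumption |
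| $\lambda^n$, $n>d$ | $\epsilon^{-d/n}$ | for $d\ge3$, under the 3-SAT assumption |

For $n\le1$, a version of PLAL with a suitable tree and suitable query numbers is thus as good as any active learner on every pool. For $1<n\le d$, the factor in the table is attained by a procedure that only uses *random* labels. Under the conditions of the lower bound, no efficient querying rule has a better exponent.

The threshold has a geometric reason. A boundary drawn blindly through the data has mass of order $\lambda$ within distance $\lambda$. For $n\le1$ the assumption tolerates such boundaries, and a single tree describes all admissible labelings. For $n>1$ boundaries have to pass through regions of low density. A chain of points with negligible mass can then carry a label across the space, and in three dimensions such chains can be wired into any graph.

Section 3 sets up the comparison. Section 4 treats concave $\phi$, which includes $n\le1$. Section 5 gives a procedure for arbitrary $\phi$ that matches the best passive learner with access to the pool. Both sections apply to all metric spaces. Section 6 proves the lower bound and the main theorem. Routine algorithmic details are in the appendix.

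## 2. Related Work

Cluster-based active learning goes back to Dasgupta and Hsu (2008), who take a cluster tree as given. Urner et al. (2013) analyze their scheme under PL, and Kpotufe et al. (2015) extend the analysis to noise and data-dependent trees. Kontorovich et al. (2018) and Dasgupta and Freund (2023) give procedures for general metric spaces. These works bound the number of queries through parameters of the data. They do not compare a procedure with the best learner for the same pool. The minimax theory of nonparametric active learning (Castro and Nowak, 2008; Locatelli et al., 2017) concerns near-uniform or worst-case marginals. Rigollet (2007) analyzes semi-supervised learning when the clusters are components of a density level set.

Comparisons with the best querying strategy are known for explicit hypothesis classes (Dasgupta, 2004; Price and Zhou, 2023). They lose a factor of $\log|H|$ and take time polynomial in $|H|$. A pool can have exponentially many PL labelings, so these results give neither an efficient nor a near-optimal procedure here.

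The closest algorithmic work concerns graphs whose labeling cuts few edges. Guillory and Bilmes (2009) introduced an objective for choosing one batch of queries, which Cesa-Bianchi et al. (2010) approximately optimized on trees. Cohen-Addad et al. (2025) and John et al. (2026) approximate it on general graphs. The latter reduce to a tree and use dynamic programming, an outline that Section 4 shares. Our benchmark is adaptive and randomized, and PL counts boundary points instead of edges. Bressan et al. (2026) learn sets with few boundary vertices, under an expansion condition on the graph.

Gaps between efficient and unrestricted sample complexity go back to Decatur et al. (1999). Dughmi and Pour (2026) prove one for instance-optimal passive learning in an oracle model. We are not aware of an earlier gap for active learning under the cluster assumption.

We use several known tools:

- Section 4 uses the random partitions of Calinescu et al. (2004), as analyzed by Fakcharoenphol et al. (2004) and Mendel and Naor (2007).
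- Section 5 uses recursive sparse cuts (Leighton and Rao, 1999; Kannan et al., 2004), the cut improvement of Lang and Rao (2004), and prediction by a minimum cut (Blum and Chawla, 2001).
- Section 6 uses the hardness of Densest $k$-Subgraph (Manurangsi, 2017) and prunes a list of partial assignments in the manner of Mahaney (1982).

## 3. Definitions

**Pools.** A *pool* is a set $X$ of $m\ge2$ points with a pseudometric $\rho$, so several points may share a location. In $[0,1]^d$ we use Euclidean distance and rational coordinates. We write $\mu(T)=|T|/m$ and $L=\lfloor\log_2m\rfloor+1$. Thus $L\ge2$ and $2^{-L}<1/m$.

A *labeling* is a function $f:X\to\{0,1\}$, which we identify with the set $f^{-1}(1)$. The *error* of $h$ for the target $f$ is $\mu(h\triangle f)$. A set is *heterogeneous* for $f$ if it contains both labels.

**Probabilistic Lipschitzness.** A *PL-function* is a non-decreasing $\phi:(0,\infty)\to[0,\infty)$. Let
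$$\partial_\lambda f=\{x\in X:\ f(y)\ne f(x)\text{ for some }y\in X\text{ with }\rho(x,y)<\lambda\}.$$

**Definition 1** *A labeling $f$ is $\phi$-PL if $\mu(\partial_\lambda f)\le\phi(\lambda)$ for all $\lambda>0$.*

This is the definition of Urner et al. (2013), applied to the uniform distribution on the pool. Our procedures access $\phi$ through the scales
$$\lambda_i=\sup\{\lambda:\phi(\lambda)\le2^{-i}\},\qquad i=1,\dots,L,$$
where $\sup\emptyset=0$. We assume that these scales and the distances are given. *Efficient* means in expected polynomial time.

**Active and passive learning.** A learner knows $X$, $\rho$ and $\phi$, may be randomized, and outputs a labeling. Its *risk* is its largest expected error over all $\phi$-PL targets.

We let $R^{\rm act}_X(N,\phi)$ be the least risk of a learner that makes at most $N$ adaptive label queries. We let $R^{\rm pas}_X(N,\phi)$ be the least risk of a learner that receives the labels of $N$ independent uniform points of $X$. This passive learner sees the whole pool, so it is semi-supervised. Neither quantity restricts computation.

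**Definition 2** *Fix $d$ and $\phi$, and let $\gamma\ge0$. Consider an efficient procedure whose input is a pool $X$ in $[0,1]^d$, an integer $1\le N\le m$ and $\epsilon\in[1/m,1]$. It is $\gamma$-competitive if there is a polylogarithmic function $K=K(m)\ge1$ such that*

1. *it makes at most $KN\epsilon^{-\gamma}$ queries, and*
2. *whenever $R_X^{\rm act}(N,K\phi)\le\epsilon/K$, its expected error on every $\phi$-PL labeling is at most $\epsilon$.*

## 4. A Labeling Procedure for Concave PL-functions

In this section the pool is arbitrary and $\phi$ is concave, with $\phi(0+)=0$ and $\sup\phi\ge1$. Then $\phi$ is continuous and $\phi(\lambda_i)=2^{-i}$. Concavity and monotonicity give
$$\min\{1,r/\lambda_i\}\le2^i\phi(r)\qquad\text{for all }r>0.\tag{1}$$

### 4.1. The tree

We need partitions with few points near their boundaries. The following lemma is proved in the appendix.

**Lemma 3** *Let $\beta=512L^2$. Given $C\subseteq X$ and $\Delta>0$, one can efficiently partition $C$ into pieces of diameter at most $\Delta$ such that, for every $r>0$, at most $\beta|C|\min\{1,r/\Delta\}$ points of $C$ are at distance less than $r$ from another piece.*

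The root of our tree is $X$, at level $0$. The children of a cell at level $i<L$ are the pieces that Lemma 3 gives for $\Delta=\lambda_{i+1}$. The cells at level $L$ are the *leaves*.

A cell $C$ at level $i$ has *weight* $2^i\mu(C)$. For a union of leaves $T$, let $\tau(T)$ be the total weight of the cells that are heterogeneous for $T$. Let $\tau_C(T)$ be the same sum over the subtree rooted at $C$.

**Lemma 4** *Every $\phi$-PL labeling $f$ is a union of leaves and has $\tau(f)\le L$. Conversely, every union of leaves $T$ is $2\beta\tau(T)\phi$-PL.*

**Proof** For $i\ge1$, a heterogeneous cell at level $i$ lies in $\partial_\lambda f$ for every $\lambda>\lambda_i$. These cells therefore have total mass at most $2^{-i}$. The same bound is trivial for $i=0$. At level $L$ it leaves room for no point, and every other level contributes at most $1$ to $\tau(f)$.

Now let $x\in\partial_rT$, and let $y$ be a point of the other label with $\rho(x,y)<r$. The deepest cell $C$ containing both is heterogeneous, has level $i<L$, and puts $x$ and $y$ in different children. By Lemma 3 and (1), the points $x$ assigned in this way to $C$ have mass at most $\beta\mu(C)2^{i+1}\phi(r)$. Summing over the heterogeneous cells proves the claim. ■

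### 4.2. The algorithm

As in PLAL, we descend the tree and split a cell when we see both labels in it. The difference is that the queries of each round are allocated by a linear program.

Let $\mathcal A$ be a set of cells at one level. A family $(T_C)_{C\in\mathcal A}$ is *feasible* if each $T_C\subseteq C$ is a union of leaves and $\sum_C\tau_C(T_C)\le L$. For $q:X\to[0,\infty)$ write $q(T)=\sum_{x\in T}q(x)$. Define
$$v(\mathcal A)=\min_{q:\,q(X)=2N}\ \ \max_{(T_C)\text{ feasible}}\ \sum_{C\in\mathcal A}\mu(T_C)\bigl(1-q(T_C)\bigr)_+ .\tag{2}$$
The appendix shows how to compute a minimizer in polynomial time.

> **Algorithm 1** Labeling with allocated queries
>
> **Input:** pool $X$, function $\phi$, budget $N\le m$
>
> Build the tree and set $\mathcal A_0=\{X\}$. For $i=0,\dots,L$, while $\mathcal A_i$ is not empty:
>
> 1. Compute a minimizer $q$ of (2) for $\mathcal A_i$.
> 2. Query $10LN$ points drawn independently from $q/(2N)$.
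> 3. For each $C\in\mathcal A_i$: if $i<L$ and these queries show both labels in $C$, add its children to $\mathcal A_{i+1}$. Otherwise give all of $C$ a label they show in it, or $0$ if there is none.
>
> **Return:** the resulting labeling

### 4.3. Error-bound

**Theorem 5** *Let $\phi$ be concave with $\phi(0+)=0$ and $\sup\phi\ge1$, and let $K_1=2\beta L(5L+1)=O(\log^4m)$. On every pool, Algorithm 1 is efficient and makes at most $10L(L+1)N$ queries. Its expected error on every $\phi$-PL labeling is at most*
$$4(L+1)\,R^{\rm act}_X(N,K_1\phi)+\frac1{2m}.$$

The main step is to show that the value of each linear program is a lower bound for all active learners.

**Lemma 6** *If $\mathcal A$ occurs in a run on a $\phi$-PL labeling $f$, then $v(\mathcal A)\le2R_X^{\rm act}(N,K_1\phi)+2e\,2^{-5L}$.*

**Proof** The sum in (2) is convex and non-increasing in $q$. By the minimax theorem, there is a distribution on feasible families such that
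$$\sum_C\mathbb E\bigl[\mu(T_C)(1-q(T_C))_+\bigr]\ge v(\mathcal A)\qquad\text{whenever }q(X)\le2N.\tag{3}$$
Only the marginal distributions of the $T_C$ appear here. We draw the $T_C$ *independently* from these marginals, draw independent fair bits $\xi_C$, and take the target
$$f'=\bigcup_{C:\,\xi_C=1}T_C.$$

We first check that $f'$ is usually $K_1\phi$-PL. A cell that is heterogeneous for $f'$ either lies in the subtree of a member of $\mathcal A$ or is a proper ancestor of one. The proper ancestors were split, so they are heterogeneous for $f$ and weigh at most $L$ in total. Hence $\tau(f')\le L(1+Z)$, where $Z=\sum_C\tau_C(T_C)/L$.

The terms of $Z$ are independent and lie in $[0,1]$, and $\mathbb EZ\le1$. Since $2^z\le1+z$ on $[0,1]$, we get $\mathbb E2^Z\le e$ and $\Pr[Z>5L]\le e2^{-5L}$. By Lemma 4, $f'$ is $K_1\phi$-PL outside this event. An optimal $N$-query learner for $K_1\phi$ therefore has expected error at most $R_X^{\rm act}(N,K_1\phi)+e2^{-5L}$ on $f'$.

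We now bound this error from below. For $x\in C\in\mathcal A$, let $q(x)$ be the probability that the learner queries $x$, given $\xi_C=0$. Set $q=0$ elsewhere. Each $q(x)$ is at most twice the unconditional probability, so $q(X)\le2N$.

Fix $C$, and couple the runs with $\xi_C=0$ and $\xi_C=1$ by sharing all other randomness. The first run does not depend on $T_C$. Given $T_C$, it avoids $T_C$ with probability at least $(1-q(T_C))_+$. In that case the two runs have the same output, and their errors inside $C$ add up to at least $\mu(T_C)$.

The expected error inside $C$ is thus at least $\frac12\mathbb E[\mu(T_C)(1-q(T_C))_+]$. By (3), the total is at least $v(\mathcal A)/2$. ■

**Proof of Theorem 5** The number of queries is immediate. Condition on the rounds before round $i$. The queries of round $i$ miss a set $T$ with probability at most
$$e^{-5Lq(T)}\le(1-q(T))_++e^{-5L},$$
where the case $q(T)\le1$ follows from convexity.

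If a cell $C$ receives label $0$, its mislabeled points are $C\cap f$, and the queries missed this set. If it receives label $1$, the same holds for $C\setminus f$. This includes round $L$, since $f$ is constant on leaves.

By Lemma 4, the families $(C\cap f)_C$ and $(C\setminus f)_C$ are both feasible. The expected error made in round $i$ is therefore at most $2v(\mathcal A_i)+e^{-5L}$. By Lemma 6, this is at most $4R_X^{\rm act}(N,K_1\phi)+12\cdot2^{-5L}$. There are at most $L+1$ rounds, and $12(L+1)2^{-5L}\le2^{-L-1}<1/(2m)$. ■

## 5. A Labeling Procedure for Arbitrary PL-functions

In this section both the pool and the PL-function are arbitrary. Inequality (1) may fail, so we cluster by sparse cuts instead of by diameter.

### 5.1. The clusterings

Join two points if their distance is less than $\lambda_L$, and call the connected components *atoms*. All labelings and clusters in this section are unions of atoms.

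For $x\in X$ and $1\le i<L$, call the ball $\{y:\rho(x,y)<\lambda_i\}$ an *edge* of weight $2^i/(mL)$. A set $T$ *cuts* an edge if the edge is heterogeneous for $T$. The total weight cut by $T$ is
$$c(T)=\frac1L\sum_{i=1}^{L-1}2^i\mu(\partial_{\lambda_i}T).$$
We write $c_C(T)$ for the weight of the cut edges that are contained in $C$.

**Lemma 7** *Every $\phi$-PL labeling $f$ is a union of atoms and has $c(f)\le1$. A union of atoms $T$ with $c(T)\le t$, where $t\ge1$, is $2Lt\phi$-PL.*

**Proof** The pool is finite and $\partial_\lambda$ is defined by a strict inequality. Hence $\mu(\partial_{\lambda_i}f)\le2^{-i}$ for all $i\le L$, which gives the first claim.

For the second, fix $\lambda$. If $\phi(\lambda)>1/2$, there is nothing to prove. If $\phi(\lambda)\le2^{-L}$, then $\lambda\le\lambda_L$ and $\partial_\lambda T$ is empty. Otherwise $2^{-i-1}<\phi(\lambda)\le2^{-i}$ for some $1\le i<L$. Then $\lambda\le\lambda_i$ and $\mu(\partial_\lambda T)\le Lt2^{-i}\le2Lt\phi(\lambda)$. ■

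The next lemma is a standard approximation result. A proof is included in the appendix.

**Lemma 8** *There is $\alpha=O(L)$ with the following property. Given a union $C$ of at least two atoms, one can efficiently find a set that minimizes $c_C(S)/\mu(S)$, up to a factor $\alpha$, among the unions of atoms $S\subseteq C$ with $0<\mu(S)\le\mu(C)/2$.*

Repeated sparse cuts give clusters on which every cheap labeling is nearly constant. The usual analysis also bounds the total weight of the edges between clusters. We need that bound to hold inside every set $T$, because we will apply it to the set of mistakes.

**Lemma 9** *Given $\kappa>0$, one can efficiently compute a partition $\mathcal P$ of $X$ into clusters such that, for every union of atoms $T$:*

1. *$\sum_{C\in\mathcal P}\min\{\mu(C\cap T),\mu(C\setminus T)\}\le c(T)/\kappa$.*
2. *Every union $T'$ of sets $C\cap T$ with $C\in\mathcal P$ satisfies $c(T')\le(L+1)c(T)+\alpha L\kappa\,\mu(T)$.*

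**Proof** Start with the cluster $X$. A cluster $C$ is final if it is an atom, or if the set $S_0$ from Lemma 8 has $c_C(S_0)\ge\alpha\kappa\mu(S_0)$. Otherwise, let $S$ minimize
$$c_C(S)-\alpha\kappa\mu(S)\qquad\text{over unions of atoms }S\subseteq S_0.$$
This function is submodular, so it can be minimized in polynomial time (Grötschel et al., 1981). The minimum is negative, so $S$ is not empty. Split $C$ into $S$ and $C\setminus S$, and continue.

In a final cluster, $c_C(T)\ge\kappa\min\{\mu(C\cap T),\mu(C\setminus T)\}$. Summing over the clusters proves Part 1.

For Part 2, consider one split $(C,S)$. Let $W$ be the weight of the edges that are contained in $C\cap T$ and cut by $S$. An edge in $C$ that is cut by $S\setminus T$ is not contained in $T$. It is either cut by $S$, or it is contained in $S$ and cut by $T$. Thus
$$c_C(S\setminus T)\le c_C(S)-W+c_S(T).$$
The choice of $S$ gives $c_C(S\setminus T)\ge c_C(S)-\alpha\kappa\mu(S\cap T)$. Together these yield
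$$W\le c_S(T)+\alpha\kappa\mu(S\cap T).$$
Each time a point belongs to $S$, the size of its cluster at least halves. So each point, and each nonempty edge, lies in $S$ for at most $L$ splits. The sum of $W$ over all splits is therefore at most $Lc(T)+\alpha L\kappa\mu(T)$.

Finally, an edge cut by $T'$ is either cut by $T$, or it lies in $T$ and meets two final clusters. In the second case it is counted in $W$ at the first split that divides it. ■

### 5.2. The algorithm

The procedure takes votes in the large clusters at every resolution. It then looks for one cheap labeling that nearly agrees with all the votes.

> **Algorithm 2** Labeling from random queries
>
> **Input:** pool $X$, function $\phi$, parameters $\sigma,\delta\in(0,1)$
>
> 1. Let $J=5L$. For $j=1,\dots,J$, compute $\mathcal P_j$ by Lemma 9 with $\kappa=2^j$. Call a cluster *heavy* if its mass exceeds $\sigma$.
> 2. Query $\lceil(18/\sigma)\ln(Jm/\delta)\rceil$ independent uniform points. The *vote* of a heavy cluster is the majority label of its queries, with ties broken arbitrarily.
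> 3. For a labeling $h$, let $E_j(h)$ be the set of points in heavy clusters of $\mathcal P_j$ at which $h$ differs from the vote.
>
> **Return:** a union of atoms $h$ that minimizes $\Phi(h)=c(h)+\sum_{j=1}^J2^j\mu(E_j(h))$

The function $\Phi$ is submodular. The expected running time is thus polynomial in $m$, $1/\sigma$ and $\log(1/\delta)$.

### 5.3. Error-bound

We compare the error with the mass of small sets that can be labeled independently of each other.

**Definition 10** *For a PL-function $\psi$, a family of disjoint subsets of $X$ is $\psi$-free if every union of its members is $\psi$-PL. We let $\mathrm{free}_X(\sigma,\psi)$ be the largest total mass of a $\psi$-free family whose members each have mass at most $\sigma$.*

**Lemma 11** *For all $N$, $\sigma$ and $\psi$,*
$$R_X^{\rm pas}(N,\psi)\ge\tfrac12(1-N\sigma)\,\mathrm{free}_X(\sigma,\psi),\qquad R_X^{\rm act}(N,\psi)\ge\tfrac12\bigl(\mathrm{free}_X(\sigma,\psi)-N\sigma\bigr).$$

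**Proof** Label the members of a free family by independent fair bits, and label all other points $0$. Given what the learner has seen, the bits of the unvisited members are still uniform. Each such member contributes half its mass to the expected error. A passive learner visits a given member with probability at most $N\sigma$. An active learner visits members of total mass at most $N\sigma$. ■

**Theorem 12** *There is $K_2=O(\log^4m)$ such that, for every pool, every PL-function $\phi$ and every $\phi$-PL labeling, with probability at least $1-\delta$ the error of Algorithm 2 is at most $2\,\mathrm{free}_X(\sigma,K_2\phi)$.*

**Proof** Let $f$ be the target. Consider a heavy cluster of mass $a$ in which the minority label occupies less than a third of the points. For one query, let $\zeta$ be $1$ if it hits the majority of this cluster, $-1$ if it hits the minority, and $0$ otherwise. Then
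$$\mathbb E\,2^{-\zeta/2}\le1-a\bigl(1-\tfrac{2\sqrt2}3\bigr)\le e^{-\sigma/18}.$$
By Markov's inequality, the vote differs from the majority with probability at most $\delta/(Jm)$. There are at most $Jm$ clusters, so with probability at least $1-\delta$ all these votes are right. Assume that this happens.

In every heavy cluster, $f$ now differs from the vote on at most twice the minority mass. (If the minority is at least a third, this holds for either vote.) Lemma 7 and Part 1 of Lemma 9 give $2^j\mu(E_j(f))\le2$. With $B=4J+2$, we obtain $\Phi(h)\le\Phi(f)\le B/2$.

Let $T=h\triangle f$. An edge cut by $T$ is cut by $h$ or by $f$. A point of $T$ in a heavy cluster of $\mathcal P_j$ lies in $E_j(h)$ or in $E_j(f)$. Hence $c(T)\le B$, and for every $j$ the part of $T$ in heavy clusters of $\mathcal P_j$ has mass at most $B2^{-j}$.

Suppose that $T$ is not empty. Then $\mu(T)<2B$ and $2^J\mu(T)>2^{4L}\ge2B$. So some $j\in\{1,\dots,J\}$ satisfies
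$$2B\le2^j\mu(T)<4B.$$
Consider the sets $C\cap T$ for the clusters $C\in\mathcal P_j$ that are not heavy. Each has mass at most $\sigma$, and together they have mass at least $\mu(T)/2$. By Part 2 of Lemma 9, every union of them has cost at most $(L+1)B+4\alpha LB$. By Lemma 7, they form a $K_2\phi$-free family for $K_2=2LB(L+1+4\alpha L)$. ■

**Corollary 13** *For every pool, every PL-function $\phi$ and every $\phi$-PL labeling:*

1. *With $O(N\log(m/\delta))$ random labels, Algorithm 2 has error at most $8R_X^{\rm pas}(N,K_2\phi)$ with probability at least $1-\delta$.*
2. *If $R_X^{\rm act}(N,K_2\phi)\le\epsilon/16$ with $\epsilon\in(0,1]$, then with $O\bigl(\frac N\epsilon\log\frac m\epsilon\bigr)$ random labels its expected error is at most $\epsilon$.*

**Proof** Combine Theorem 12 and Lemma 11. For Part 1 take $\sigma=1/(2N)$. For Part 2 take $\sigma=\epsilon/(8N)$ and $\delta=\epsilon/2$, so that $\mathrm{free}_X(\sigma,K_2\phi)\le\epsilon/4$. ■

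## 6. Label Savings in Polynomial Time

We can now state the main result.

**Theorem 14** *Let $\phi(\lambda)=\lambda^n$ for a rational $n>0$, and consider pools in $[0,1]^d$.*

1. *If $n\le1$, there is a $0$-competitive procedure.*
2. *If $n>1$, there is a $\min\{1,d/n\}$-competitive procedure.*
3. *Let $n>1$ and $d\ge3$. If there is a $\gamma$-competitive procedure for some $\gamma<\min\{1,d/n\}$, then 3-SAT with $t$ clauses can be decided in randomized time $2^{O(t^{4/5})}$.*

The 2026 revision of Manurangsi (2017) reports that the Exponential Time Hypothesis has been refuted. It works instead with the hypothesis that 3-SAT needs time $2^{t^{1-o(1)}}$. The randomized form of this weaker hypothesis rules out the conclusion of Part 3.

### 6.1. Pools that encode graphs

Let $\eta=2^{-(\log_2s)^{1/10}}$. A graph on $s$ vertices is *$k$-sparse* if every $k$ of its vertices span at most $\eta\binom k2$ edges. We use the following known reduction. The appendix explains the choice of parameters.

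**Lemma 15 (Manurangsi, 2017)** *Let $t$ be large and $s=2^{\lceil t^{4/5}\rceil}$. A 3-CNF formula with at most $t$ clauses can be mapped in time $\mathrm{poly}(s)$ to a graph on $s$ vertices and an integer $2\le k\le s$. If the formula is satisfiable, the graph has a $k$-clique. Otherwise it is $k$-sparse.*

We place many such graphs side by side in one pool. A learner with unlimited time spends its labels only on the graphs that are not sparse. A competitive procedure will have to find the ones with a clique.

**Lemma 16** *Fix $d\ge3$, a rational $n>1$, an integer $b\ge1$ and a polylogarithmic function $K$. Let $\phi(\lambda)=\lambda^n$ and $D=\max\{d,n\}$. Let $s$ be large, let $2\le k\le s$, and let $G_1,\dots,G_M$ be $M=s^{bd}$ graphs on $\{1,\dots,s\}$.*

*In time $\mathrm{poly}(s)$ one can construct a pool $X$ in $[0,1]^d$ with $m\ge s^3+2$ points, disjoint sets $X_1,\dots,X_M\subseteq X$, and $\epsilon\in[1/m,1]$ with $1/\epsilon=O(s^{2+(b+2)D})$, such that:*

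1. *If $G_i$ has a $k$-clique, there is a $\phi$-PL labeling $f_i\subseteq X_i$ with $\mu(f_i)\ge8\epsilon$.*
2. *If all but at most $s$ of the graphs are $k$-sparse, then $R_X^{\rm act}(s^3+2,K\phi)\le\epsilon/K$.*

**Proof** *Parameters.* Set
$$g=\frac1{8s^b},\qquad\ell=\frac g{4s^2},\qquad w=\frac1{\lceil4\cdot3^ds^2\ell^{-D}\rceil},\qquad\epsilon=\frac w8\binom k2.$$
Choose a rational $r$ with $2kw\le r^n\le4kw$, and let $r_0=r/(2s^2)$. Since $r^n\le4sw\le\ell^n$, we have $r\le\ell$. We also have $Ms^2w\le1/4$. The bound on $1/\epsilon$ follows from $\epsilon\ge w/8$.

*Geometry.* Assign to each graph its own *box*
$$\prod_{\iota=1}^d[(2j_\iota-1)g,\ 2j_\iota g],\qquad j\in\{1,\dots,s^b\}^d.$$
The boxes lie in $[0,1/4]^d$ and are at distance at least $g$ from each other. Within a box we use three coordinates. The first is measured from the lower face, and the second and third from the center. All further coordinates equal those of the center.

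Vertex $p$ of the graph is represented by a *hub* at $(p\ell,0,0)$. Give the edges of the graph distinct slopes $\theta\in\{0,1/s^2,\dots,1-1/s^2\}$. An edge $\{p,p'\}$ with $p<p'$ and slope $\theta$ is represented by a *wire*, the polygonal path through
$$(p\ell,\ r,\ \theta r),\quad(p\ell,\ g/2,\ \theta g/2),\quad(p'\ell,\ g/2,\ \theta g/2),\quad(p'\ell,\ r,\ \theta r).$$
The second of these points is the *bead* of the wire.

The *axis* of a box is the segment through its center, parallel to the first coordinate direction, with $0\le x_1\le1/4$. Join the endpoint of each axis in the hyperplane $x_1=0$ to the origin by a segment. The axes and these segments form the *ground*, which is connected and contains all hubs. The *components* are the ground, the individual wires and the corner $(1,\dots,1)$.

Consider a point of a wire whose second local coordinate is $u\ge r$. It has distance at least $u$ from the axis of its box. It has distance at least $u/(2s^2)$ from the plane of every other wire in the box. It has distance at least $g$ from the other boxes, from all axes that differ from its own, and from the hyperplane $x_1=0$. Together with the spacing of the hubs, this gives:

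- Distinct components are at distance at least $r_0$, and the corner is at distance more than $1$ from the others.
- A bead is at distance at least $\ell$ from all other components.
- A hub is at a distance in $[r,2r)$ from the wire of each incident edge, and at distance at least $\ell$ from all other wires.

*The pool.* Fix a rational $\vartheta\in(1/n,1)$ and an integer $P\ge(n+3)/(1-\vartheta)$. Let $m=w^{-P}$, so that $m=\mathrm{poly}(s)$, $m\ge s^3+2$ and $\epsilon\ge1/m$.

Place $wm$ points at every hub and every bead. These have mass at most $s^2w$ per box, and at most $1/4$ in total. Divide every segment of the wires and the ground into $\lceil m^\vartheta\rceil$ equal parts, and place one *thread point* at each division point and endpoint. There are at most $2Ms^2$ segments, so the thread points have mass
$$\omega\le2w^{-1}m^{\vartheta-1}\le w^{n+1}\le r_0^n\le r^n/2.\tag{4}$$
Here we used $w\le1/(2s^2)$ and $r^n\ge w$. Place all remaining points at the corner. Let $X_i$ consist of the points on the wires of $G_i$, including the beads.

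*Part 1.* Let $f_i$ consist of the points on the wires of a $k$-clique of $G_i$. Its beads alone have mass $8\epsilon$. We bound $\mu(\partial_\lambda f_i)$ in five ranges.

- For $\lambda\le r_0$, the set is empty.
- For $r_0<\lambda\le r$, it contains only thread points. Its mass is at most $r_0^n$ by (4).
- For $r<\lambda\le\ell$, it contains only thread points and the $k$ hubs of the clique. Its mass is at most $\omega+kw\le r^n$.
- For $\ell<\lambda\le1$, it avoids the corner and meets at most $(\lambda/g+2)^d\le(3\lambda/\ell)^d$ boxes. Their hubs and beads have mass at most $s^2w(3\lambda/\ell)^d\le\frac14\ell^D(\lambda/\ell)^d\le\frac14\lambda^D\le\frac14\lambda^n$. The thread points add at most $\lambda^n/2$.
- For $\lambda>1$, there is nothing to prove.

In every range the mass is at most $\lambda^n$.

*Part 2.* Let $f$ be $K\phi$-PL and let $\lambda=2\sqrt d\,m^{-\vartheta}$. Since $\vartheta n>1$, we have $K\lambda^n<1/m$ for large $s$, so $\partial_\lambda f$ is empty. Consecutive thread points are closer than $\lambda$, and every hub and bead is closer than $\lambda$ to a thread point of its component. Hence $f$ is constant on each component.

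The learner queries one point of the ground, one at the corner, and one on each wire of each graph that is not $k$-sparse. This takes at most $s^3+2$ queries. All other wires receive the label of the ground.

If a wire is mislabeled, both of its hubs lie in $\partial_{2r}f$. The number of hubs in this set is at most $K(2r)^n/w\le K'k$, where $K'=2^{n+2}K$.

In a $k$-sparse graph, a set $U$ of at most $K'k$ vertices spans at most $K'\sqrt\eta\,k|U|$ edges. Indeed, if $|U|\le k$, it spans at most $\min\{|U|^2,\eta k^2\}\le\sqrt\eta\,k|U|$. If $|U|>k$, averaging over its $k$-subsets gives the bound $\eta\binom{|U|}2$.

Summing over the graphs, at most $K'^2\sqrt\eta\,k^2$ wires are mislabeled. Since $\epsilon\ge k^2w/32$ and $\omega\le w^2$, the error is at most
$$K'^2\sqrt\eta\,k^2w+\omega\le(32K'^2\sqrt\eta+8w)\,\epsilon.$$
This is at most $\epsilon/K$ for large $s$, because $K$ is polylogarithmic in $s$. ■

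### 6.2. Proof of the main theorem

**Proof of Theorem 14** Part 1 follows from Theorem 5, since $1/(2m)\le\epsilon/2$.

For Part 2, Corollary 13 gives a $1$-competitive procedure. For a $(d/n)$-competitive one, cover the cube by $O(\epsilon^{-d/n})$ grid cells of diameter less than $\epsilon^{1/n}$. Query one point in each nonempty cell and copy its label to the cell. Every mistake lies in $\partial_{\epsilon^{1/n}}f$, which has mass at most $\epsilon$.

For Part 3, suppose that a procedure is $\gamma$-competitive with $\gamma<d/D=\min\{1,d/n\}$. Choose an integer $b$ with $b(d-D\gamma)\ge2d+7$. Let $t$ be large, and let $s$ be as in Lemma 15, so that $s\ge t$. On the pools of Lemma 16, with $N=s^3+2$, the number of queries is at most
$$KN\epsilon^{-\gamma}=O\bigl(Ks^{5+2d+bD\gamma}\bigr)=O(KM/s^2),$$
which is at most $M/(4s)$ for large $s$.

*Pruning.* Suppose that we have $M$ formulas, each with at most $t$ clauses, for which Lemma 15 returns the same $k$. Build the pool of their graphs. Run the procedure $t$ times independently, answering $0$ to every query. Keep formula $i$ if some run queries a point of $X_i$. In addition, keep $M/4$ formulas chosen uniformly at random. At most $M/2$ formulas are kept.

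We claim that if some formula is satisfiable, then a satisfiable one is kept with probability at least $1-(3/4)^t$. If more than $s$ are satisfiable, the random choice misses them all with probability at most $(3/4)^s\le(3/4)^t$.

Otherwise Part 2 of Lemma 16 applies, so the procedure has expected error at most $\epsilon$ on all $\phi$-PL labelings. Let formula $i$ be satisfiable. Run the procedure on the all-zero labeling and on $f_i$ with the same random bits, and let $\pi$ be the probability that the first run avoids $X_i$. When it does, the two runs have the same output and their errors add up to at least $8\epsilon$. Both labelings are $\phi$-PL, so $8\epsilon\pi\le2\epsilon$. All $t$ runs thus avoid $X_i$ with probability at most $4^{-t}$. This proves the claim.

*Deciding satisfiability.* Take a formula with $t$ clauses, and hence at most $3t$ variables. We maintain a list of assignments to an initial segment of the variables, starting with the empty assignment.

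In each step, extend every assignment in both ways, substitute it into the formula, and apply Lemma 15. While some value of $k$ is shared by at least $M$ members of the list, prune $M$ of them as above. After the step, the list has at most $sM$ members. Each step thus handles at most $2sM$ members and needs at most $4s$ prunings. At the end, accept if the list contains a satisfying assignment.

An unsatisfiable formula is never accepted. For a satisfiable one, the list always contains an assignment that extends to a satisfying one, except with probability at most $12st(3/4)^t=o(1)$. The expected running time is $\mathrm{poly}(s)=2^{O(t^{4/5})}$. Stopping at ten times this bound gives a bounded-error algorithm with a worst-case time bound. ■

**Remark 17** *The hard pools have $\epsilon\le s^{-bD}$. Since $b$ can be taken as large as we like, Part 3 holds even for procedures that only have to compete when $N\le\epsilon^{-a}$, for any fixed $a>0$. We do not know the optimal exponent when $n>1$ and $d\le2$. The wires of Lemma 16 need a third dimension to pass each other.*

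## Appendix

### Proof of Lemma 3

Identify points at distance zero. Lemma 3.1 of Mendel and Naor (2007) gives a random partition of $C$ into pieces of diameter at most $\Delta$, which can be sampled in polynomial time. For $r\le\Delta/8$, it keeps the closed $r$-ball in $C$ around any given point inside one piece with probability at least $m^{-16r/\Delta}$.

Let $Y(r)$ be the number of points at distance less than $r$ from another piece. Then $\mathbb EY(r)\le16L|C|r/\Delta$, a bound that is trivial for $r>\Delta/8$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$Y(2^{-j}\Delta)\le256L^2|C|2^{-j}\qquad\text{for }j=0,\dots,8L-1.$$
Resample until this holds. For $j=8L-1$ the right side is less than $1$, so $Y$ vanishes at that radius and below. For the other $r\le\Delta$, rounding $r$ up to a radius $2^{-j}\Delta$ loses a factor of at most $2$. For $r>\Delta$ the claim is trivial. ■

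### Solving the linear program (2)

We minimize $v$ subject to $q\ge0$, $q(X)=2N$ and
$$v\ge\sum_{C\in\mathcal A'}\mu(T_C)(1-q(T_C))$$
for all feasible families and all $\mathcal A'\subseteq\mathcal A$. By the ellipsoid method (Grötschel et al., 1981), it suffices to find the inner maximum of (2) for a given $q$.

For every cell $C$ and all integers $0\le a\le|C|$ and $0\le a'\le mL$, compute the least $q(T)$ over unions of leaves $T\subseteq C$ with $|T|=a$ and $m\tau_C(T)=a'$. A leaf has two choices of $T$. For a cell at level $i<L$, combine the tables of its children one at a time, and then add $2^i|C|$ to $a'$ exactly when $0<a<|C|$.

These tables give the largest value of $\mu(T_C)(1-q(T_C))_+$ for each $C\in\mathcal A$ and each $a'$. A knapsack recursion over $\mathcal A$ with integer budget $mL$ then finds the maximum and a family that attains it. All tables have polynomial size.

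### Proof of Lemma 8

Below, $a$ and $a'$ range over the atoms of $C$, and $w_e$ is the weight of an edge $e$. Consider the linear program that minimizes $\sum_{e\subseteq C}w_ez_e$ over numbers $z_e\ge0$ and pseudometrics $\varrho$ on the atoms, subject to
$$z_e\ge\varrho(a,a')\ \text{ whenever $a$ and $a'$ meet $e$},\qquad\sum_{\{a,a'\}}\mu(a)\mu(a')\varrho(a,a')=1.$$
Scaled cut metrics are feasible. The value $V$ is therefore at most $c_C(S)/(\mu(S)\mu(C\setminus S))$ for every nontrivial union of atoms $S\subseteq C$.

Let $\varrho$ be optimal. By Bourgain (1985) and Linial et al. (1995), one can sample in polynomial time a real function $u$ on the atoms that is $1$-Lipschitz for $\varrho$ and satisfies $\mathbb E|u(a)-u(a')|\ge\varrho(a,a')/(c_0L)$ for all pairs. Here $c_0$ is an absolute constant.

The sum $\Sigma=\sum_{\{a,a'\}}\mu(a)\mu(a')|u(a)-u(a')|$ lies in $[0,1]$ and has mean at least $1/(c_0L)$. After $O(L)$ trials in expectation, we find $u$ with $\Sigma\ge1/(2c_0L)$. The sets $S_y=\{u\le y\}$ satisfy
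$$\int c_C(S_y)\,dy\le V,\qquad\int\mu(S_y)\mu(C\setminus S_y)\,dy=\Sigma.$$
So some nontrivial $S_y$ has $c_C(S_y)/(\mu(S_y)\mu(C\setminus S_y))\le2c_0LV$. Return the smaller of $S_y$ and $C\setminus S_y$. The larger side of any cut has mass between $\mu(C)/2$ and $\mu(C)$, so $\alpha=4c_0L$ suffices. ■

### Comment on Lemma 15

Dinur's (2007) reduction maps a formula with at most $t$ clauses, in polynomial time, to a 3-CNF formula with $\nu\le t\,\mathrm{polylog}\,t$ variables, each occurring in a bounded number of clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses. Taking disjoint copies, we may also assume $\nu\ge t$.

For such a formula and an integer $j$, Manurangsi constructs a graph whose $2^j\binom\nu j$ vertices are the assignments to $j$ variables. Let $k=\binom\nu j$. The graph has a $k$-clique if the formula is satisfiable. Otherwise, for a constant $c_1>0$ and every $j\in[\nu^{3/4}/c_1,\nu/2]$, all its $k$-vertex subgraphs have density at most $2^{-c_1j^4/\nu^3}$ (Theorem 7 of the revised version).

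Take $j=\lceil\nu^{0.78}\rceil$. For large $t$, the graph has at most $s$ vertices and the density bound is at most $2^{-c_1t^{0.12}}\le\eta$. Adding isolated vertices brings the number of vertices to $s$ and preserves both properties.
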